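# Near-optimal stagewise forecast sets in polynomial time for networks of uncertain linear systems of bounded dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coupled uncertain systems can coordinate by announcing forecast sets that will contain their future states. Existing tractable methods restrict the shapes of these sets and do not bound the resulting loss. This paper removes the restriction for linear agents of state dimension at most $n$ that announce one set per stage. Constraints and disturbance sets are stagewise polytopes, the former with nonempty interior, and costs are sums of $1$- or $\infty$-norms. For horizon $T$ and input length $L$, we compute an exactly feasible design in time $(nT/\varepsilon)^{O(n)}\operatorname{poly}(L,\log(1/\delta))$. Its cost is at most $(1+\varepsilon)J^\star_\varepsilon+\delta$, provided $J^\star_\varepsilon$ is finite. Here $J^\star_\varepsilon$ is the optimum over all stagewise sets and all nonlinear local policies, with each constraint tightened by the fraction $\varepsilon$ of its width. Nothing is assumed about the graph, the coupling strength, stability or conditioning. The method also finds separable invariant sets whenever full-dimensional ones exist with a given margin. For additive policies and linear costs, it handles agents of any dimension whose coupling signals have bounded dimension. Exact optimization is #P-hard for two planar agents, and the exponent $O(n)$ is optimal under the exponential time hypothesis. Approximation becomes NP-hard once a set may couple two consecutive stages.

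## 1. Introduction

Power grids, building districts and supply chains consist of many small systems that influence one another and must respect hard constraints. Optimal decentralized decision making is NP-hard in general [3]. A widely used remedy lets every agent promise to keep its state in a set, and treat the sets promised by its neighbors as disturbance bounds [4, 5]. These promises are known as forecast sets, tubes or assume-guarantee contracts. A large set gives its owner freedom and burdens the neighbors, so the sets should be optimized together with the policies.

Darivianakis, Georghiou and Lygeros [1] posed this joint problem for arbitrary compact sets. To obtain a convex program, they restricted each set to a scaled and translated template. In their experiments, merely rotating the template changes the cost considerably and can destroy feasibility. The later version [2] identifies networks on which exchanging sets loses nothing, but still computes with transformations of a fixed set. Nilsson and Ozay [6] posed the stationary problem and gave sufficient matrix inequalities for linear feedback and symmetric polytopes. Ghasemi, Sadraddini and Belta [7] rescale the generators of zonotopes supplied by the user. Lin and Bitar [8] also optimize the orientation of an ellipsoid of trajectories, within a structured family. All these methods are inner approximations. They do not bound the distance to the best contract, and their failure does not show that no contract exists.

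Two difficulties remain even when every agent is small. First, the agents compete for room, so there is in general no largest family of sets for dynamic programming to compute. Second, good sets can be exponentially thin, in directions that depend on decisions throughout the network. A discretization of shapes fixed in advance therefore cannot give a guarantee that is independent of conditioning.

This paper overcomes both difficulties when one set is announced per stage. For agents of bounded dimension, with stagewise polytopic data and polyhedral norm costs, Theorem 1 approximates the optimum over all sets and all causal local policies, up to an $\varepsilon$-tightening of the constraints. The running time is polynomial in the number of agents, the horizon, $1/\varepsilon$ and the bit length of the data. The number of vertices of each announced set does not depend on the size of the network. Theorem 2 solves the problem of [6] up to a margin. Theorem 3 admits large agents with small coupling signals and linear costs, and competes with all affine policies. To our knowledge, these are the first polynomial-time guarantees against contracts of unrestricted shape. Theorem 5 shows that, under standard hypotheses, the polynomial dependence on $1/\varepsilon$, the exponent $O(n)$ and the restriction to stagewise sets are all needed.

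The algorithm solves a sequence of convex relaxations, each of which sees the unknown sets through finitely many directions. It selects the solution whose sets have the *largest* inscribed ellipsoids, and adds directions adapted to these ellipsoids. Either the total volume then drops by a constant factor, or no set in the network changes its shape by much. In the second case the relaxed solution is an exactly valid contract.

Several ingredients are known. Interpolating inputs between vertices goes back to [11], and additive policies resemble the parameterized tubes of [12]. Vertices or support points appear as decision variables in [9, 10, 13]. Sampling directions after an affine normalization is the usual way to approximate one *given* convex body [14]. Invariant bodies of uncontrolled Minkowski recursions are studied in [15], and inscribed volume measures progress in [16]. The new step is the argument that finds the normalizations of many *unknown* coupled bodies at once.

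Section 2 formulates the problem. Section 3 states the approximation results, and Section 4 gives the algorithm. Section 5 contains the lower bounds, and Section 6 concludes. All proofs are in the Appendix.

**Notation:** We write $\mathcal M=\{1,\dots,M\}$ and $\mathcal T=\{1,\dots,T\}$. Boldface denotes trajectories, and a superscript $t$ on a trajectory denotes its history up to stage $t$. Sums and differences of sets are taken elementwise, so $Y-Y=\{y-y':y,y'\in Y\}$. For a convex set $Y$ we put
$$Y^\theta=Y+\theta(Y-Y).$$
Operations on tuples of sets act componentwise. The Euclidean unit ball is $\mathbb B$. Polytopes are bounded. All data are rational and have total encoding length $L$. The accuracy parameters are such that $1/\varepsilon\ge2$ and $1/\delta\ge1$ are integers.

## 2. Problem formulation

### 2.1 Agent dynamics, constraints and costs

Agent $i\in\mathcal M$ has a set of neighbors $\mathcal N_i$, a known initial state $x_{i,1}$ and dynamics
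$$x_{i,t+1}=A_{i,t}x_{i,t}+\sum_{j\in\mathcal N_i}B_{ij,t}x_{j,t}+D_{i,t}u_{i,t}+E_{i,t}\xi_{i,t},\qquad t\in\mathcal T.\tag{1}$$
Each state has dimension at most $n$. The number of neighbors and the dimensions of inputs and disturbances are unrestricted.

The disturbance $\xi_{i,t}$ ranges over a nonempty polytope $\Xi_{i,t}$, independently across agents and stages. The pair $(x_{i,t},u_{i,t})$ must lie in a polytope $\mathcal O_{i,t}$ with nonempty interior. Both polytopes are given by inequalities, and the data are listed stage by stage. The cost of agent $i$ is
$$J_i=\sum_{t\in\mathcal T}\ell_{i,t}(x_{i,t},u_{i,t}),\qquad \ell_{i,t}(x,u)=\|Q_{i,t}x\|+\|R_{i,t}u\|,\tag{2}$$
where $\|\cdot\|$ is the $1$- or the $\infty$-norm. Terminal costs and constraints are modeled by one more stage.

For $\mathcal O=\{o:a_k^\top o\le b_k\ \forall k\}$, let $\omega_k=\max_{\mathcal O}a_k^\top o-\min_{\mathcal O}a_k^\top o$ be the width along $a_k$. For real $s$, define
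$$\mathcal O(s)=\{o:a_k^\top o\le b_k-s\,\omega_k\ \forall k\}.$$
This tightens the constraints if $s>0$ and relaxes them if $s<0$. It does not depend on the choice of coordinates, and
$$\mathcal O(s)+\varepsilon(\mathcal O-\mathcal O)\subseteq\mathcal O(s-\varepsilon).\tag{3}$$

### 2.2 Designing policies with stagewise forecast sets

Agent $j$ announces nonempty sets $\mathcal X_{j,t}$, $t\in\mathcal T$. Its neighbors plan against all beliefs $\zeta_{j,t}\in\mathcal X_{j,t}$. Agent $i$ observes its own state and the states of a given subset $\mathcal N_i^\circ\subseteq\mathcal N_i$. The design problem is
$$
\begin{aligned}
\text{minimize}\quad&\sum_{i\in\mathcal M}\ \sup_{\boldsymbol\xi_i,\,\boldsymbol\zeta_{\mathcal N_i}}J_i\\
\text{subject to}\quad&u_{i,t}=\psi_{i,t}(\boldsymbol x_i^t,\boldsymbol\zeta^t_{\mathcal N_i^\circ}),\\
&\text{(1) holds with }\zeta_{j,t}\text{ in place of }x_{j,t},\\
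&(x_{i,t},u_{i,t})\in\mathcal O_{i,t}(s),\qquad x_{i,t}\in\mathcal X_{i,t}.
\end{aligned}\tag{$\mathrm L_s$}
$$
The constraints must hold for all $i$ and $t$, all disturbances, and all beliefs in the announced sets.

A *design* consists of the functions $\psi_{i,t}$ and the sets $\mathcal X_{i,t}$. No regularity or convexity is required of either. We denote the infimum by $J_s^\star$, with $J_s^\star=\infty$ if there is no feasible design. By induction on $t$, a feasible design satisfies the same constraints and cost bound on the physical network. For $\mathcal N_i^\circ=\mathcal N_i$, Problem $(\mathrm L_0)$ is the stagewise case of the problem in [1].

### 2.3 Designing policies with prescribed shapes

Fixing shapes in advance can be arbitrarily costly, even in the plane.

**Example 1.** Two agents start from $x_{i,2}=\xi_{i,1}\in[-1,1]^2$ and then obey $x_{i,t+1}=\Omega x_{3-i,t}$, where $\Omega$ is the rotation with cosine $3/5$ and sine $4/5$. The only cost is $\|x_{1,T}\|_\infty$. Discs achieve cost $\sqrt2$. Axis-parallel boxes cost at least $(7/5)^{T-2}$. This is the wrapping effect of interval analysis [21].

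**Example 2.** Let $x_{1,2}=e\xi$ with $e\in\mathbb R^2$ and $\xi\in[-1,1]$, and let $x_{2,3}=x_{1,2}$. The only cost is $|a^\top x_{2,3}|$, where $a\perp e$. Announcing a segment gives cost zero. Suppose instead that the edge normals must come from a finite list chosen before $e$ is known. For suitable $e$ the announced polygon has positive width along $a$, and scaling $a$ makes its cost as large as we please.

## 3. Designing policies with forecast sets of arbitrary shape

The main result is the following.

**Theorem 1.** *Under the assumptions of Section 2.1, Problem $(\mathrm L_0)$ can be approximated in the following sense. A deterministic algorithm with running time $(nT/\varepsilon)^{O(n)}\operatorname{poly}(L,\log(1/\delta))$ either reports correctly that $J^\star_\varepsilon=\infty$, or returns a design feasible in $(\mathrm L_0)$ and a number $\kappa$ such that*
$$\text{cost of the design}\ \le\ \kappa\ \le\ (1+\varepsilon)J_\varepsilon^\star+\delta.\tag{4}$$
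*Every returned forecast set is a polytope with $(nT/\varepsilon)^{O(n)}$ vertices, and each agent evaluates its policy by linear programming on local data. The same statement holds with $(\mathrm L_{-\varepsilon})$ and $J_0^\star$ in place of $(\mathrm L_0)$ and $J^\star_\varepsilon$.*

The degree of the polynomial is an absolute constant. The first version meets the constraints exactly. The second competes with the exact optimum and may exceed each constraint by the fraction $\varepsilon$ of its width. If the problem is strictly feasible, the first version also approaches the exact optimum, with an error linear in $\varepsilon$.

**Corollary 1.** *If $J^\star_\sigma<\infty$ for some $\sigma\ge\varepsilon$, then the first version of Theorem 1 returns a feasible design of cost at most*
$$(1+\varepsilon)\Big(J_0^\star+\frac{\varepsilon}{\sigma}\,(J_\sigma^\star-J_0^\star)\Big)+\delta.$$

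Next let the data be time invariant. We say that a tuple of sets $X$ can be *steered into* a tuple $Y$ if the following holds. For every $i$, every $x\in X_i$ and all $\zeta_j\in X_j$, $j\in\mathcal N_i^\circ$, there is an input $u$ with $(x,u)\in\mathcal O_i$ and
$$A_ix+\sum_{j\in\mathcal N_i^\circ}B_{ij}\zeta_j+D_iu+\sum_{j\in\mathcal N_i\setminus\mathcal N_i^\circ}B_{ij}X_j+E_i\Xi_i\subseteq Y_i.\tag{5}$$
A tuple that can be steered into itself is a *separable invariant set* [6].

**Theorem 2.** *Separable invariant sets can be computed in the following sense. A deterministic algorithm with running time $(n/\varepsilon)^{O(n)}\operatorname{poly}(L,\log(1/\delta))$ either returns a separable invariant tuple of nonempty polytopes or reports failure. It does not fail if there are compact convex sets $Y_i$, each containing a ball of radius $\delta$, such that $Y^\varepsilon$ can be steered into $Y$.*

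For origin-symmetric sets, the steering condition says that some product set is contractive with factor $1/(1+2\varepsilon)$. The sets may be exponentially thin, since $\delta$ enters only through its logarithm.

Finally, consider agents of any state dimension that interact through small signals. A signal $v$ belongs to one agent $i(v)$ and one stage $t(v)\in\mathcal T$. Its value is $y_v=C_vx_{i(v),t(v)}$, its dimension is at most $n$, and it has its own forecast set $\mathcal X_v$. Agent $i$ observes a set $\mathcal V_i$ of signals, and the coupling term in (1) becomes $\sum_{v\in\mathcal V_i,\,t(v)=t}B_{iv}y_v$.

As in [1], the constraints $(\boldsymbol x_i,\boldsymbol u_i)\in\mathcal O_i$ and the uncertainty $\boldsymbol\xi_i\in\Xi_i$ may now couple all stages. Both sets are nonempty polytopes, and $\mathcal O_i$ has nonempty interior. The cost $J_i$ is linear and nonnegative on $\mathcal O_i$. Each agent knows its own past disturbances. We call a policy *additive* if
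$$\boldsymbol u_i=\bar{\boldsymbol u}_i+U_i\boldsymbol\xi_i+\sum_{v\in\mathcal V_i}g_{iv}(\zeta_v),\tag{6}$$
where $U_i$ is strictly causal and $g_{iv}$ is any function whose components before stage $t(v)$ vanish. The affine policies of [1] are of this form. Let $J^{\rm add}_\varepsilon$ be the infimal cost over all nonempty sets $\mathcal X_v$ and all additive policies, under the constraints $\mathcal O_i(\varepsilon)$.

**Theorem 3.** *In this model, a deterministic algorithm with running time $(nT/\varepsilon)^{O(n)}\operatorname{poly}(L,\log(1/\delta))$ either reports correctly that $J^{\rm add}_\varepsilon=\infty$, or returns polytopic forecast sets and additive policies that satisfy the constraints $\mathcal O_i$ and cost at most $(1+\varepsilon)J^{\rm add}_\varepsilon+\delta$.*

## 4. Solution method

All three theorems follow from one result about unknown convex sets. Let $V$ be a set of $N$ indices, called *ports*, with dimensions $1\le d_v\le d$. Let $\mathcal F$ be a family of pairs $(X,Y)$, where $X$ and $Y$ assign a nonempty compact convex subset of $\mathbb R^{d_v}$ to each port $v$. The statement $(X,Y)\in\mathcal F$ is to be read as "assuming $X$, the agents can guarantee $Y$". We require two properties.

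**(A1)** If $(X,Y)\in\mathcal F$, $\tilde X\subseteq X$ and $Y\subseteq\tilde Y$, then $(\tilde X,\tilde Y)\in\mathcal F$.

**(A2)** Let $P_v=-P_v$ be finite sets of nonzero rational directions that contain the coordinate vectors. For points $z_{v,p}\in\mathbb R^{d_v}$ and numbers $h_{v,p}$, put
$$X_v(z)=\operatorname{conv}\{z_{v,p}:p\in P_v\},\qquad Y_v(h)=\{y:p^\top y\le h_{v,p}\ \forall p\in P_v\}.$$
Then $\{(z,h):(X(z),Y(h))\in\mathcal F\}$ is the projection of a rational polyhedron that can be written down in time polynomial in $L$ and the encoding length of $P$.

**Theorem 4.** *Assume (A1) and (A2), and let $1/\theta\ge2$, $1/\underline r$ and $\overline r$ be positive integers. Algorithm 1 below runs in time $(d/\theta)^{O(d)}\operatorname{poly}(L,N,\log(\overline r/\underline r))$. It either reports failure or returns rational polytopes $X_v$, each with at most $(33d^2/\theta)^d$ vertices, such that $(X,X)\in\mathcal F$. It does not fail if some $Y$ satisfies*
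$$(Y^\theta,Y)\in\mathcal F,\qquad \underline r\,\mathbb B\subseteq Y_v-Y_v\subseteq\overline r\,\mathbb B\quad\forall v.\tag{7}$$

For given directions $P$, write $w_{v,p}=h_{v,p}+h_{v,-p}$. Program $\Pi(P)$ has the variables $z$, $h$ and symmetric positive definite matrices $G_v$. It maximizes $\operatorname{vol}(G)=\prod_v\det G_v$ subject to the following constraints, for all $v$ and all $p,q\in P_v$:
$$(X(z),Y(h))\in\mathcal F,\tag{8a}$$
$$p^\top z_{v,q}\le h_{v,p}+\theta w_{v,p}=p^\top z_{v,p},\tag{8b}$$
$$\underline r\,\|p\|_\infty\le w_{v,p}\le\overline r\,\|p\|_1,\tag{8c}$$
$$\|G_vp\|_2\le w_{v,p}.\tag{8d}$$

After taking the logarithm of the objective, this is a convex program. It relaxes (7), because the agents face only an inner approximation of $Y^\theta$ and promise only an outer approximation of $Y$. A solution gives a valid contract as soon as $Y(h)\subseteq X(z)$. This inclusion holds when the directions are dense relative to the shapes of the sets, and the matrices $G_v$ record those shapes.

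Put $\eta=\theta/(16d)$. For each $g\in(\eta/d)\mathbb Z^{d_v}$ with $\|g\|_\infty\le1$, round every coordinate of $G_v^{-1}g$ toward zero to a multiple of $\eta/(2d\overline r)$. Let $\Gamma(G_v)$ be the set of nonzero vectors obtained in this way.

**Algorithm 1.** Let $P_v^0$ consist of the coordinate vectors and their negatives. For $k=0,1,\dots$:

1. If $\Pi(P^k)$ is infeasible, report failure. Otherwise compute a feasible point $(z^k,h^k,G^k)$ whose volume is at least $0.98$ times the optimum.
2. If $k\ge1$ and $\operatorname{vol}(G^k)\ge0.98\operatorname{vol}(G^{k-1})$, return $X_v=\operatorname{conv}\{z^k_{v,p}:p\in\Gamma(G_v^{k-1})\}$ for all $v$.
3. Otherwise set $P_v^{k+1}=P_v^k\cup\Gamma(G_v^k)$ for all $v$.

The test in Step 2 compares two numbers, yet it controls the shape at every port. For this reason the resolution $\eta$ need not shrink as the network grows. In our applications the constraints of $\Pi(P)$ couple only neighboring agents, apart from at most one inequality on the total cost.

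## 5. Complexity results

Call $\kappa$ an *$(\varepsilon,\delta)$-estimate* if $J_0^\star\le\kappa\le(1+\varepsilon)J^\star_\varepsilon+\delta$. Theorem 1 computes one whenever $J_\varepsilon^\star$ is finite.

**Theorem 5.** *Theorem 1 cannot be improved in the following three respects.*

*(i) For $M=2$ and $n=2$, computing $J_0^\star$ is #P-hard. So is computing an $(\varepsilon,\delta)$-estimate when $1/\varepsilon$ and $1/\delta$ are written in binary.*

*(ii) Unless the exponential time hypothesis fails, no algorithm computes an $(\varepsilon,1/2)$-estimate in time $f(n)(L/\varepsilon)^{o(n)}$ for a computable function $f$.*

*(iii) Suppose that a forecast set may couple two consecutive stages. For $n=3$ and $T=5$, it is NP-hard to distinguish instances in which $(\mathrm L_{1/100})$ is feasible with polytopes and affine policies from instances in which $(\mathrm L_0)$ is infeasible even with arbitrary sets of trajectories and arbitrary policies.*

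Part (ii) is in the spirit of the hardness results for norm maximization in [20]. Part (iii) is a gap version of the hardness statement in [1, Theorem 4]. It rests on signaling, as in [3]. A set that couples stages lets an agent reveal part of its future, and the choice of which part to reveal is combinatorial.

## 6. Conclusions

For linear agents of bounded dimension, the shapes of stagewise forecast sets need not be chosen by the designer. They can be optimized together with nonlinear policies in polynomial time, on any graph, up to the tolerances in (4). The benchmark throughout is the best design based on such sets, which may cost more than a centralized controller. The running times are worst-case bounds for a central solver, and no numerical study has been carried out. Distributed solution of the programs $\Pi(P)$, and the practical value of coarser direction sets, remain to be examined.

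## Appendix A. Proofs of Theorems

Theorems 1–3 are derived from Theorem 4, whose proof does not use them.

### Proof of Theorem 1

We prove the first version. For the second, replace $\mathcal O_{i,t}$ by $\mathcal O_{i,t}(-\varepsilon)$ in condition (c) below and start from a design feasible in $(\mathrm L_0)$. By (3), nothing else changes.

**Step 1: the family $\mathcal F_\kappa$.** For each $i$ and $t\le T+1$, introduce a *state port* with sets $X_{i,t},Y_{i,t}$. Its elements are pairs $(x,c)$ of a state and a bound on the accumulated cost. Write $\pi(x,c)=x$. For $t\le T$, introduce also an *inflow port* with sets $X'_{i,t},Y'_{i,t}$ in the state space of agent $i$. Thus $d=n+1$. Put
$$\mathcal W_{i,t}(X)=\sum_{j\in\mathcal N_i\setminus\mathcal N_i^\circ}B_{ij,t}\,\pi X_{j,t}+E_{i,t}\Xi_{i,t}.$$
Let $(X,Y)\in\mathcal F_\kappa$ if the following hold for all $i\in\mathcal M$ and $t\in\mathcal T$.

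- **(a)** $(x_{i,1},0)\in Y_{i,1}$.
- **(b)** $\sum_{j\in\mathcal N_i^\circ}B_{ij,t}\,\pi X_{j,t}\subseteq Y'_{i,t}$.
- **(c)** For all $(x,c)\in X_{i,t}$ and $s\in X'_{i,t}$ there are $u$ and $\gamma$ with $(x,u)\in\mathcal O_{i,t}$, $\gamma\ge\ell_{i,t}(x,u)$ and
$$\big(A_{i,t}x+s+D_{i,t}u+\mathcal W_{i,t}(X)\big)\times\{c+\gamma\}\subseteq Y_{i,t+1}.$$
- **(d)** $\sum_i\max\{c:(x,c)\in X_{i,T+1}\}\le\kappa$.

Property (A1) is immediate. For (A2), convexity shows that (c) need only hold for pairs of generating points of $X_{i,t}(z)$ and $X'_{i,t}(z)$. We introduce variables $(u,\gamma)$ for each such pair. An inclusion in $Y_v(h)$ is one inequality per direction. Its left side is a sum of linear terms, maxima over generating points, and possibly a support value of $E_{i,t}\Xi_{i,t}$. The support value is computed by linear programming. The maxima, the norms and condition (d) are expressed with epigraph variables. This gives (A2).

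We use the following *additivity* repeatedly. Suppose $(X,Y)$ satisfies (b) and (c) with data $(\mathcal O,\Xi)$, and $(\tilde X,\tilde Y)$ does so with data $(\tilde{\mathcal O},\tilde\Xi)$. Then for $\alpha,\beta\ge0$, the pair $(\alpha X+\beta\tilde X,\alpha Y+\beta\tilde Y)$ satisfies (b) and (c) with data $(\alpha\mathcal O+\beta\tilde{\mathcal O},\alpha\Xi+\beta\tilde\Xi)$. To see this, decompose $(x,c)$ and $s$, combine the corresponding pairs $(u,\gamma)$, and use that $\ell_{i,t}$ is a seminorm.

**Step 2: from $(X,X)\in\mathcal F_\kappa$ to a design.** Agent $i$ announces $\pi X_{i,t}$ and keeps a counter $c$, initially zero. At stage $t$ it forms $s=\sum_{j\in\mathcal N_i^\circ}B_{ij,t}\zeta_{j,t}$, which lies in $X'_{i,t}$ by (b). It applies the input given by (c) and adds $\gamma$ to the counter.

By induction $(x_{i,t},c)\in X_{i,t}$. The design is therefore feasible, and (d) bounds its cost by $\kappa$. To evaluate $(u,\gamma)$, the agent writes $(x,c)$ and $s$ as convex combinations of generating points. It then averages the pairs $(u,\gamma)$ stored in the last solution of $\Pi$, using the product weights.

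**Step 3: from a design to convex sets.** Take any design feasible in $(\mathrm L_\varepsilon)$, with worst-case costs $\hat J_i$ and total $\hat J$. Intersecting each $\mathcal X_{i,t}$ with the projection of $\mathcal O_{i,t}$ onto the state space preserves feasibility and does not increase the cost. So we may assume that all states, beliefs and costs are bounded by $2^{\operatorname{poly}(L)}$.

Let $\mathcal R_{i,t}$ be the set of pairs $(x_{i,t},\sum_{\tau<t}\ell_{i,\tau})$ that occur under this design. Then $\pi\mathcal R_{i,t}\subseteq\mathcal X_{i,t}$ for $t\le T$. Put
$$Z_{i,t}=\overline{\operatorname{conv}}\,\mathcal R_{i,t},\qquad Z'_{i,t}=\sum_{j\in\mathcal N_i^\circ}B_{ij,t}\,\pi Z_{j,t}.$$

Let $(x,c)\in\mathcal R_{i,t}$, and let $\zeta_j\in\pi\mathcal R_{j,t}$ for $j\in\mathcal N_i^\circ$. Because the sets are stagewise, a history that produces $(x,c)$ can be continued with these beliefs. The policy then supplies an input $u$ that does not depend on the current disturbance or the current unobserved beliefs. With $\gamma=\ell_{i,t}(x,u)$, all successors lie in $\mathcal R_{i,t+1}$.

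Now take convex combinations and limits, using that the pairs $(u,\gamma)$ are bounded. It follows that $(Z,Z)$ satisfies (a)–(c) with data $(\mathcal O(\varepsilon),\Xi)$. Moreover $c\ge0$ on each $Z_{i,t}$, and $c\le\hat J_i$ on $Z_{i,T+1}$.

**Step 4: creating a margin.** Define $\Delta'_{i,t}=Z'_{i,t}-Z'_{i,t}$ and
$$\Delta_{i,t}=\{(x_1-x_2,\,c):\ (x_1,c_1),(x_2,c_2)\in Z_{i,t},\ |c|\le c_1+c_2\}.$$
At every port, $\Delta_v$ is compact, convex and symmetric, and contains $Z_v-Z_v$.

The pair $(\Delta,\Delta)$ satisfies (b) and (c) with data $(\mathcal O-\mathcal O,\{0\})$. Condition (b) is clear. For (c), write $s=s_1-s_2$ with $s_1,s_2\in Z'_{i,t}$. Take the responses $(u_1,\gamma_1)$ and $(u_2,\gamma_2)$ from Step 3, and use $u=u_1-u_2$ and $\gamma=\gamma_1+\gamma_2$. The unobserved term is a difference of two elements of $\mathcal W_{i,t}(Z)$, and $|c+\gamma|\le(c_1+\gamma_1)+(c_2+\gamma_2)$. So every successor lies in $\Delta_{i,t+1}$.

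Give the state ports of stage $t$ the level $k(v)=2t-1$, and the inflow ports the level $2t$. Choose an integer $\Lambda$ such that, for all $i$ and $t$,
$$\Lambda\ge1+\|A_{i,t}\|_\infty+\sum_j\|B_{ij,t}\|_\infty,\qquad \Lambda\ge1+\ell_{i,t}(x,0)\quad\text{whenever }\|x\|_\infty\le1.$$
Let $\Box_v=\rho\Lambda^{k(v)}[-1,1]^{d_v}$. Choose the integer $1/\rho$ so large that $M\rho\Lambda^{2T+1}\le\delta$ and each $\mathcal O_{i,t}-\mathcal O_{i,t}$ contains the centered cube of radius $\rho\Lambda^{2T+1}$. Since $\mathcal O_{i,t}$ has nonempty interior, $\log(1/\rho)=\operatorname{poly}(L,\log(1/\delta))$ suffices. With $u=0$ and $\gamma=\ell_{i,t}(x,0)$, the pair $(\Box,\Box)$ also satisfies (b) and (c) with data $(\mathcal O-\mathcal O,\{0\})$.

Put $K=\Delta+\Box$. Additivity and (3) give
$$(Z+\lambda K,\ Z+\lambda K)\text{ satisfies (b) and (c) with data }(\mathcal O,\Xi)\quad\text{for }0\le\lambda\le\varepsilon/2.\tag{A.1}$$
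Set $\mu=\varepsilon/(4T+4)$, $\theta=\mu/2$ and $Y_v=Z_v+k(v)\mu K_v$. Then $Y_v-Y_v\subseteq(1+2k(v)\mu)K_v\subseteq2K_v$, and therefore
$$Y_v^\theta\subseteq Z_v+(k(v)+1)\mu K_v.\tag{A.2}$$

In (b) and (c), every assumed port has a lower level than the guaranteed port $v$. By (A.2), the assumed sets thus lie in $Z+k(v)\mu K$. Applying (A.1) with $\lambda=k(v)\mu$ shows that $(Y^\theta,Y)$ satisfies (b) and (c). Condition (a) holds because $Z\subseteq Y$. By (A.2), the left side of (d) is at most
$$\sum_i\Big(\hat J_i+\frac\varepsilon2\big(2\hat J_i+\rho\Lambda^{2T+1}\big)\Big)\le(1+\varepsilon)\hat J+\delta/2.$$
Hence (7) holds for every $\kappa\ge(1+\varepsilon)\hat J+\delta/2$, with $\underline r=\mu\rho$ and $\overline r=2^{\operatorname{poly}(L)}$. These parameters are computable from the data and do not depend on the design.

**Step 5: bisection.** By Theorem 4, Algorithm 1 succeeds for every $\kappa>(1+\varepsilon)J^\star_\varepsilon+\delta/2$. Let $\bar J\le2^{\operatorname{poly}(L)}$ be an integer bound on the total cost of any trajectories that satisfy the constraints. If the algorithm fails at $\kappa=2\bar J+1$, then $J_\varepsilon^\star=\infty$.

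Otherwise, bisect $[0,2\bar J+1]$. Keep an upper endpoint at which the algorithm succeeded, and a lower endpoint that is zero or at which it failed. The lower endpoint never exceeds $(1+\varepsilon)J^\star_\varepsilon+\delta/2$. Once the interval has length at most $\delta/2$, the upper endpoint satisfies (4). The bounds on time and vertices follow from $d=n+1$ and $\theta=\varepsilon/(8T+8)$. ∎

### Proof of Corollary 1

Apply Step 3 above to designs feasible in $(\mathrm L_0)$ and $(\mathrm L_\sigma)$, obtaining tuples $Z$ and $\tilde Z$. Let $\lambda=\varepsilon/\sigma$. We have $(1-\lambda)\mathcal O+\lambda\mathcal O(\sigma)\subseteq\mathcal O(\varepsilon)$, and $\Xi$ is convex. So additivity and Step 2 turn $(1-\lambda)Z+\lambda\tilde Z$ into a design feasible in $(\mathrm L_\varepsilon)$. Taking infima gives $J^\star_\varepsilon\le(1-\lambda)J_0^\star+\lambda J_\sigma^\star$. Now use (4). ∎

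### Proof of Theorem 2

Use one state port and one inflow port per agent. Define $\mathcal F$ by (b) and (c), without the time index and the cost coordinate. Properties (A1) and (A2) hold as before. If $(X,X)\in\mathcal F$, then the sets at the state ports form a separable invariant set.

Let $Y$ be as in the theorem, and put $\Delta_i=Y_i-Y_i\supseteq2\delta\mathbb B$. With $\mu=\varepsilon/3$ and $\theta=\mu/3$, define
$$\tilde Y_i=Y_i+\mu\Delta_i,\qquad \tilde Y_i'=\sum_{j\in\mathcal N_i^\circ}B_{ij}(Y_j+2\mu\Delta_j)+\mu\delta\mathbb B.$$
Since $\theta(1+4\mu)\le\mu$ and $2\theta\le1$, we have
$$\tilde Y_i^\theta\subseteq Y_i+2\mu\Delta_i\subseteq Y_i^\varepsilon,\qquad(\tilde Y_i')^\theta\subseteq\sum_{j\in\mathcal N_i^\circ}B_{ij}Y_j^\varepsilon+2\mu\delta\mathbb B.$$
The first inclusion gives (b) for $(\tilde Y^\theta,\tilde Y)$. Together with (5), the inclusions show that all successors can be placed in $Y_i+2\mu\delta\mathbb B\subseteq\tilde Y_i$, which gives (c).

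Each $Y_i$ lies in the projection of $\mathcal O_i$. Hence (7) holds for $\tilde Y$ with $\underline r=\mu\delta$ and $\overline r=2^{\operatorname{poly}(L)}$, and Theorem 4 applies. ∎

### Proof of Theorem 3

The ports are the signals. Let $(X,Y)\in\mathcal F_\kappa$ if there are additive policies that, for all disturbances and all beliefs $\zeta_v\in X_v$, satisfy the constraints, keep each $y_v$ in $Y_v$, and have total worst-case cost at most $\kappa$. Property (A1) is clear, and $(X,X)\in\mathcal F_\kappa$ is a feasible design of cost at most $\kappa$.

Under (6), the trajectory of agent $i$ is
$$(\boldsymbol x_i,\boldsymbol u_i)=f_i(\boldsymbol\xi_i)+\sum_{v\in\mathcal V_i}\Phi_{iv}\big(\zeta_v,g_{iv}(\zeta_v)\big).$$
Here $f_i$ is affine, with coefficients that are affine in $(\bar{\boldsymbol u}_i,U_i)$. Each $\Phi_{iv}$ is a fixed linear map whose state components vanish up to and including stage $t(v)$.

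For (A2), take the values of $g_{iv}$ at the points $z_{v,p}$ as variables. Extend $g_{iv}$ to $X_v(z)$ by choosing a convex representation of each point. The worst case of a linear function of the trajectory is then bounded by a maximum over $\Xi_i$ plus one maximum over $p\in P_v$ for each $v\in\mathcal V_i$. When the variables come from a policy, this bound is attained. The first maximum is expressed by linear programming duality and the others by epigraph variables. This proves (A2).

Now take a design feasible for the constraints $\mathcal O_i(\varepsilon)$, with worst-case costs $\hat J_i$. Let $\mathcal R_v\subseteq\mathcal X_v$ be the set of values taken by $y_v$, and put
$$Z_v=\overline{\operatorname{conv}}\,\mathcal R_v,\qquad\mathcal G_{iv}=\overline{\operatorname{conv}}\{(\zeta,g_{iv}(\zeta)):\zeta\in\mathcal R_v\}.$$
These sets are compact, because the constraints bound both $y_v$ and the differences between values of $g_{iv}$. The set $\mathcal H_i=f_i(\Xi_i)+\sum_v\Phi_{iv}\mathcal G_{iv}$ is a closed convex hull of trajectories that occur. It therefore lies in $\mathcal O_i(\varepsilon)$, its signals lie in the sets $Z_v$, and its costs lie in $[0,\hat J_i]$.

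Define
$$\Box_v=\rho\Lambda^{t(v)}[-1,1]^{d_v},\qquad K_v=Z_v-Z_v+\Box_v,\qquad \mathcal K_{iv}=\mathcal G_{iv}-\mathcal G_{iv}+\Box_v\times\{0\},$$
and put $\mathcal E_i=\sum_v\Phi_{iv}\mathcal K_{iv}$. This set lies in $\mathcal H_i-\mathcal H_i$ plus the uncontrolled response to the cubes.

Let the integer $\Lambda\ge1$ bound, for every signal, the sum of the $\infty$-norms of the uncontrolled maps from incoming beliefs to that signal. Only beliefs of earlier stages contribute, so the values of $y_v$ on $\mathcal E_{i(v)}$ lie in $K_v$. Choose the integer $1/\rho$ so large that $\mathcal E_i\subseteq2(\mathcal O_i-\mathcal O_i)$ and the cost on $\mathcal E_i$ is at most $\hat J_i+\delta/M$. Both $\Lambda$ and $\rho$ can be chosen from the data alone, with encoding length $\operatorname{poly}(L,\log(1/\delta))$.

Set $\mu=\varepsilon/(2T+2)$, $\theta=\mu/2$ and $Y_v=Z_v+t(v)\mu K_v$. As in (A.2), $Y_v^\theta\subseteq Z_v+(t(v)+1)\mu K_v$. So for each $\zeta\in Y_v^\theta$ we can choose $\tilde g_{iv}(\zeta)$ with
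$$(\zeta,\tilde g_{iv}(\zeta))\in\mathcal G_{iv}+(t(v)+1)\mu\,\mathcal K_{iv}.$$
Replace $g_{iv}$ by $\tilde g_{iv}$ in (6). The sets $\mathcal K_{iv}$ are convex and contain zero, so all trajectories lie in $\mathcal H_i+(\varepsilon/2)\mathcal E_i\subseteq\mathcal O_i$. The total cost is at most $(1+\varepsilon)\sum_i\hat J_i+\delta/2$.

A signal $v$ depends only on beliefs of stages up to $t(v)-1$, whose coefficients are at most $t(v)\mu$. Hence $y_v\in Z_v+t(v)\mu K_v=Y_v$. Thus (7) holds with $\underline r=\mu\rho$ and $\overline r=2^{\operatorname{poly}(L)}$ whenever $\kappa\ge(1+\varepsilon)\sum_i\hat J_i+\delta/2$. Step 5 of the proof of Theorem 1 completes the argument. ∎

### Preliminaries for the proof of Theorem 4

We use two published results.

- *John's theorem* [17]. An origin-symmetric convex body $W\subset\mathbb R^d$ has a centered inscribed ellipsoid $\mathcal E$ of maximal volume, and $W\subseteq\sqrt d\,\mathcal E$.
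- *Optimization from membership* [18, Section 4.3]. Let a convex body be given by a membership oracle, an interior ball and an enclosing ball. Then the weak optimization problem for a linear function is solvable in oracle-polynomial time. That is, for a rational $\beta>0$ one finds a rational point within distance $\beta$ of the body whose value is, up to $\beta$, at least that of every point lying at depth $\beta$ in the body.

In the second result, moving the output slightly toward the center of the interior ball gives an exact member of the body. We can therefore obtain an exactly feasible point with any prescribed additive error, in time polynomial in the encoding length of that error.

**Lemma 1.** *Program $\Pi(P)$ has the following properties.*

*(i) It is feasible if some $Y$ satisfies (7).*

*(ii) If $P\subseteq\tilde P$, every feasible point of $\Pi(\tilde P)$ restricts to a feasible point of $\Pi(P)$ with the same $G$.*

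*(iii) Every feasible point has $\det G_v\le\overline r^{\,d}$ and $\|G_v\|_2\le\overline r\sqrt d$. If its volume is at least $0.98$ times the optimum, then $\det G_v\ge0.98(\underline r/d)^d$.*

*(iv) Step 1 of Algorithm 1 can be carried out in time polynomial in the encoding length of $\Pi(P)$, with rational and exactly feasible output.*

*Proof.* (i) Let $h_{v,p}$ be the maximum of $p^\top y$ over $Y_v$, let $z_{v,p}$ maximize $p^\top y$ over $Y_v^\theta$, and let $G_v=\underline rI$. Then $X(z)\subseteq Y^\theta$ and $Y\subseteq Y(h)$, so (A1) gives (8a). The number $w_{v,p}$ is the support value of $Y_v-Y_v$ in direction $p$, which gives (8b)–(8d).

(ii) Dropping directions shrinks $X(z)$ and enlarges $Y(h)$. Apply (A1).

(iii) By (8c) and (8d) for the coordinate directions, every column of $G_v$ has length at most $\overline r$. This gives both upper bounds, the first by Hadamard's inequality. By (8c), replacing a single $G_v$ with $(\underline r/d)I$ preserves feasibility. This gives the lower bound.

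(iv) Feasibility is equivalent to that of (8a)–(8c), which is a linear program by (A2). Suppose it holds, and let $m=\sum_vd_v$. Let $\mathcal S$ be the set of triples $(\omega,G,\tau)$ such that
$$G_v\succeq0,\qquad\|G_vp\|_2\le\omega_{v,p},\qquad0\le\tau\le\operatorname{vol}(G)^{1/m},$$
and $\omega\le w$ for some solution of (8a)–(8c).

The set $\mathcal S$ is compact. It is convex because $\operatorname{vol}^{1/m}$ is concave on positive semidefinite matrices. Membership of a rational point is decided exactly by rational arithmetic and one linear program.

By (8c), $\mathcal S$ contains a ball around the point with $\omega_{v,p}=\underline r\|p\|_\infty/2$, $G_v=\underline rI/(4d)$ and $\tau=\underline r/(8d)$. It also lies in a ball, and both radii can be taken of polynomial encoding length. The maximum of $\tau$ is at least $\underline r/d$. Maximizing $\tau$ with additive error $\underline r/(50md)$ therefore gives at least the fraction $(1-1/(50m))^m\ge0.98$ of the optimal volume. One more linear program recovers $z$, $h$ and the auxiliary variables. ∎

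The next lemma says that all nearly optimal points have nearly the same shape at every port, whatever the number of ports.

**Lemma 2.** *Let $(z,h,G)$ and $(\hat z,\hat h,\hat G)$ be feasible in $\Pi(P)$, both with volume at least $0.95$ times the optimum. Then for every $v$ and every $a\in\mathbb R^{d_v}$,*
$$\tfrac12\|G_va\|_2\le\|\hat G_va\|_2\le2\|G_va\|_2.$$

*Proof.* Take the polar decomposition $G_v^{-1}\hat G_v=S_vU_v$, with $S_v$ symmetric positive definite and $U_v$ orthogonal. Transposing $\hat G_v=G_vS_vU_v$ shows that $\|\hat G_va\|_2=\|S_vG_va\|_2$.

Put $H_v=G_v(I+S_v)/2$ and $\bar G_v=(H_vH_v^\top)^{1/2}$. For $p\in P_v$,
$$\|\bar G_vp\|_2=\|H_v^\top p\|_2\le\tfrac12\big(\|G_vp\|_2+\|\hat G_vp\|_2\big)\le\tfrac12(w_{v,p}+\hat w_{v,p}).$$
Constraints (8a)–(8c) are convex. So $\bar G$ is feasible together with the midpoint of $(z,h)$ and $(\hat z,\hat h)$.

Let $s_{v,k}$ be the eigenvalues of $S_v$. Then
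$$\operatorname{vol}(\bar G)=\sqrt{\operatorname{vol}(G)\operatorname{vol}(\hat G)}\ \prod_{v,k}\frac{1+s_{v,k}}{2\sqrt{s_{v,k}}}.$$
The left side is at most the optimum, so the product is at most $1/0.95$. Every factor is at least one. A factor with $s_{v,k}\notin[1/2,2]$ would exceed $3/(2\sqrt2)>1/0.95$. Hence all eigenvalues lie in $[1/2,2]$, which proves the claim. ∎

**Lemma 3.** *Let $G_v$ be computed in Step 1. The set $\Gamma(G_v)$ is symmetric and has at most $(33d^2/\theta)^d$ elements, each of encoding length $\operatorname{poly}(d,\log(\overline r/(\underline r\theta)))$. For every unit vector $e$ it contains a direction $p$ with $\|G_vp-e\|_2\le\eta$.*

*Proof.* The grid has at most $(2d/\eta+1)^d\le(33d^2/\theta)^d$ points, and rounding toward zero preserves symmetry. By Lemma 1(iii),
$$\|G_v^{-1}\|_2\le\frac{(\overline r\sqrt d)^{d-1}}{0.98(\underline r/d)^d}.$$
The rounded vectors lie on a fixed lattice, so this bounds their encoding length.

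Some grid point $g$ lies within $\eta/2$ of $e$. Rounding moves $G_v^{-1}g$ by at most $\eta/(2\overline r\sqrt d)$, and hence moves its image under $G_v$ by at most $\eta/2$. The rounded vector is nonzero because $\eta<1$. ∎

### Proof of Theorem 4

By Lemma 1(i), the algorithm does not fail if (7) has a solution.

**Running time.** By Lemma 1(iii), every computed volume lies between $(0.98(\underline r/d)^d)^N$ and $\overline r^{\,Nd}$. Each iteration $k\ge1$ that does not stop multiplies the volume by less than $0.98$. So there are $O(Nd\log(2d\overline r/\underline r))$ iterations. By Lemma 3, each adds at most $(33d^2/\theta)^d$ directions per port, and their encoding length is bounded independently of $k$. Property (A2) and Lemma 1(iv) give the stated running time.

**Validity of the output.** Suppose the algorithm returns at iteration $k$. Write $(z,h)=(z^k,h^k)$ and $G=G^{k-1}$. By (8c), the set
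$$W_v=\{y:|p^\top y|\le w_{v,p}\ \forall p\in P_v^k\}$$
is a symmetric convex body. Let $\hat G_v\mathbb B$ be its inscribed ellipsoid of maximal volume, with $\hat G_v$ symmetric positive definite.

Constraint (8d) says exactly that an ellipsoid lies in $W_v$. So $(z,h,\hat G)$ is feasible in $\Pi(P^k)$, and
$$\operatorname{vol}(\hat G)\ge\operatorname{vol}(G^k)\ge0.98\operatorname{vol}(G).$$
By Lemma 1(ii), this point restricts to a feasible point of $\Pi(P^{k-1})$. Its volume is at least $0.98^2>0.95$ times the optimum of that program. Lemma 2 and John's theorem now give
$$W_v\subseteq2\sqrt d\,G_v\mathbb B,\qquad w_{v,p}\ge\tfrac12\|G_vp\|_2\quad\forall p\in P_v^k.\tag{A.3}$$

We claim that $Y_v(h)\subseteq X_v$. Fix $y\in Y_v(h)$ and a vector $a$ with $\|G_va\|_2=1$. By Lemma 3, there is $p\in\Gamma(G_v)\subseteq P_v^k$ with $\|G_v(p-a)\|_2\le\eta$. Then (A.3) gives $w_{v,p}\ge(1-\eta)/2\ge1/4$.

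For every $q\in P_v^k$, constraint (8b) gives
$$q^\top(z_{v,p}-y)\le h_{v,q}+\theta w_{v,q}+h_{v,-q}\le2w_{v,q}.$$
Since $P_v^k$ is symmetric, $z_{v,p}-y\in2W_v$. By (A.3), $z_{v,p}-y=G_vb$ for some $b$ with $\|b\|_2\le4\sqrt d$. The equality in (8b) gives $p^\top(z_{v,p}-y)\ge\theta w_{v,p}$. Therefore
$$a^\top(z_{v,p}-y)=p^\top(z_{v,p}-y)+\big(G_v(a-p)\big)^\top b\ \ge\ \frac\theta4-4\sqrt d\,\eta\ \ge\ 0.$$
So no hyperplane strictly separates $y$ from $X_v$, which proves the claim.

We now have $Y(h)\subseteq X\subseteq X(z)$ and $(X(z),Y(h))\in\mathcal F$. Property (A1) yields $(X,X)\in\mathcal F$. ∎

### Proof of Theorem 5

Initial states, matrices and disturbances that are not specified are zero. In (i) and (ii) the inputs have no effect, and the constraints are centered boxes twice as large as needed. Thus $J_\varepsilon^\star=J_0^\star$ for $\varepsilon\le1/4$.

**(i)** We reduce from the #P-hard problem of counting subset-sum solutions. Let $a_1,\dots,a_m$ and $\beta$ be positive integers, and write $a(S)=\sum_{k\in S}a_k$. Put $T=m+2$. For $i=1,2$, let $x_{i,2}=(0,1)^\top\xi_{i,1}$ with $\xi_{i,1}\in[-1,1]$, and let
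$$x_{i,k+2}=x_{i,k+1}+\begin{pmatrix}1&a_k\\0&1\end{pmatrix}x_{3-i,k+1},\qquad k=1,\dots,m.$$
The only cost is $|(1,-\beta)\,x_{1,T}|$.

By induction, in every feasible design the possible values of $x_{i,k+2}$, and hence its forecast set, include
$$\sum_{S\subseteq\{1,\dots,k\}}[-1,1]\,(a(S),1)^\top.$$
Announcing exactly these sets is feasible. So $J_0^\star=F(\beta):=\sum_{S\subseteq\{1,\dots,m\}}|a(S)-\beta|$, and
$$F(\beta+1)-2F(\beta)+F(\beta-1)=2\,\big|\{S:a(S)=\beta\}\big|.$$
Each value of $F$ is an integer of polynomial encoding length. It is therefore determined by an $(\varepsilon,1/2)$-estimate with $\log(1/\varepsilon)$ polynomial.

**(ii)** Under the exponential time hypothesis, the existence of a $k$-clique in a graph with $\nu$ vertices cannot be decided in time $f(k)\nu^{o(k)}$ [19]. Given such a graph with $3\le k\le\nu$, let $\mathcal P=\operatorname{conv}\{(a,a^2):a=1,\dots,\nu\}$. Take one agent with $T=2$ and $n=2k+1$. Its state at stage 2 is the disturbance $(s_1,\dots,s_k,1)\in\mathcal P^k\times\{1\}$.

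The affine function $\lambda_a(s)=(-2a,1)s+a^2$ takes the value $(a-b)^2$ at the vertex $(b,b^2)$. For $j<l$ and each ordered pair $(a,b)$ of adjacent vertices, put $y_{jlab}=1-\lambda_a(s_j)-\lambda_b(s_l)$. With $H=k^2\nu^4$, we have $H+\sum y_{jlab}\ge0$ on $\mathcal P^k$. Take as cost the $1$-norm
$$\sum|y_{jlab}|+\Big|H+\sum y_{jlab}\Big|=H+2\sum\max\{0,y_{jlab}\}.$$

This convex function attains its maximum at a vertex of $\mathcal P^k$. There the last sum counts the adjacent pairs among $k$ selected graph vertices. So $J_0^\star=H+k(k-1)$ if a $k$-clique exists, and $J_0^\star$ is smaller by at least 2 otherwise. An $(\varepsilon,1/2)$-estimate with $1/\varepsilon=H+k^2$ separates the two cases, and $L/\varepsilon=\nu^{O(1)}$.

**(iii)** We reduce from 3-SAT with three distinct variables per clause. Each variable $k$ has two planar agents.

- A *source* has $x_2=x_3=(a_k,b_k)$, a disturbance in $[-1,1]^2$.
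- A *relay* observes the source. Its states are $x_3=(u_2+\xi_2,0)$, with $|u_2|\le2$ and $|\xi_2|\le1$, and $x_4=(a_k,b_k)$, copied from the source.

Associate $a_k$ with the positive literal of variable $k$, and $b_k$ with the negative one. Each clause has an agent with state in $\mathbb R^3$ that observes the three relays of its variables. It has $x_4=u_3$. Its state $x_5$ is $x_4$ minus the vector of the three numbers associated with its literals, as held by the relays at stage 4. It must satisfy $\|x_5\|_1\le11/4$.

All other coordinates are constrained to $[-10,10]$, and there is no cost. The constraint sets are symmetric, so $\mathcal O(1/100)=0.98\,\mathcal O$.

Suppose the formula has a satisfying assignment. Relay $k$ uses $u_2=1.96a_k$ if variable $k$ is true, and $u_2=1.96b_k$ otherwise. Sources and relays announce their exact sets of trajectories. These are polytopes that couple only two consecutive stages. Each clause agent estimates the number of one true literal by dividing the relay's signal by $1.96$, and estimates the other two by zero. Then
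$$\|x_5\|_1\le2+1/1.96<0.98\cdot11/4.$$
So $(\mathrm L_{1/100})$ is feasible with affine policies.

Conversely, take any feasible design with arbitrary sets of trajectories. The network is acyclic, so the physical trajectories lie in the announced sets and satisfy the constraints.

Consider the inputs of relay $k$ at the four corners of $[-1,1]^2$. Call $a_k$ *hidden* if two corners with opposite values of $a_k$ have inputs at distance at most 2, and define the same notion for $b_k$. In that case, one value of the signal $u_2+\xi_2$ is compatible with both signs. Four points of $[-2,2]$ cannot be pairwise more than 2 apart, so at least one of $a_k,b_k$ is hidden.

Declare variable $k$ true if and only if $b_k$ is hidden. Then the number associated with every false literal is hidden. Suppose some clause has three false literals, and fix the three ambiguous signals. They determine the input $u_3$ of the clause agent. Each of the three numbers can still be chosen in $\{-1,1\}$ at distance at least one from its estimate. This gives $\|x_5\|_1\ge3$, a contradiction. Hence the assignment satisfies the formula. ∎
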